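\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\golog}{\textsc{Golog}}
\newcommand{\Control}{\textsc{Control}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sw}{\sqsubseteq}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Kn}{Kn}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\rk}{rk}

\title{Controlling Finite-Domain Golog Programs against MTL Constraints:\\
A Dichotomy for Symbolic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

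\begin{document}
\maketitle

\begin{abstract}
A Golog program that runs on a robot has to respect the timing constraints of the platform. If these are written in Metric Temporal Logic (MTL), a controller that enforces them can be synthesized, as Hofmann and Schupp have shown. Their result gives no complexity bound, and it accepts controllers under which the program never terminates. In this paper, we settle both points in their setting: finite domains, MTL over finite traces, and symbolic controllers, which select actions but neither see nor choose exact time points. We add an arbitrary untimed $\omega$-regular requirement $W$ on the non-terminating executions and prove a dichotomy. If $W$ is a safety property, the control problem is complete for the fast-growing class $\mathbf F_{\omega^{\omega^\omega}}$. This covers the original problem as well as control with guaranteed termination, and it places both strictly above MTL satisfiability. For every other $W$, the problem is $\Sigma^0_1$-complete and hence undecidable. In all cases, finite-state controllers suffice. Both lower bounds hold for a fixed program expression without clocks.
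\end{abstract}

\section{Introduction}

A \golog{} program says what a robot should do, but the robot's hardware has demands of its own. Consider a delivery robot whose camera has to warm up before an object is picked up and has to be switched off soon afterwards. \citet{HS22} proposed to write such demands in Metric Temporal Logic (MTL) and to synthesize a controller that resolves the choices of the program accordingly. Their main theorem states that this problem is decidable over finite domains.

Two questions remain. First, the decision procedure terminates by a well-quasi-ordering argument, which does not tell us how hard the problem is. Second, the constraints apply only to executions that terminate. Termination is among the stated goals, but the formal problem does not enforce it, so a controller may keep the robot busy forever. A developer would like to exclude such executions or at least to constrain them, e.g., by asking that the camera is switched off again and again.

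In this paper, we answer both questions. We keep finite domains, MTL over finite traces, and symbolic controllers, which have no access to exact time points. In addition, we require the untimed trace of every infinite execution to lie in a fixed $\omega$-regular language $W$. The original problem is the case where $W$ contains every trace, and guaranteed termination is the case $W=\emptyset$. Our contributions are:
(i)~for every safety property $W$, including these two, the problem is decidable and $\mathbf F_{\omega^{\omega^\omega}}$-complete;
(ii)~for every other $\omega$-regular $W$, it is $\Sigma^0_1$-complete; and
(iii)~for every $\omega$-regular $W$, a solvable instance has a finite-state solution.

Section~\ref{sec:background} discusses related work. Sections~\ref{sec:golog} and~\ref{sec:mtl} recall timed programs and MTL, and Section~\ref{sec:problem} states the control problem. Section~\ref{sec:approach} develops the upper and lower bounds and ends with the dichotomy (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} concludes.

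\section{Background and Related Work}\label{sec:background}

\golog{} \citep{LRL97} is an agent programming language built on the situation calculus. \citet{HL21} control finite-domain programs against MTL \citep{Koy90} by a translation to timed automata \citep{AD94}. \citet{HS22} add clocks to the language and work on a symbolic execution of the program; see also \citet{Hof23}. Later work treats reachability and program realization with clocks but without an adversary \citep{HSL26}, and synthesis over infinite domains but without metric time \citep{HC25}.

MTL satisfiability and model checking over finite words are decidable \citep{OW07}, and satisfiability is $\mathbf F_{\omega^\omega}$-complete \citep[see][]{Sch16}. Following \citet{DM02}, \citet{BBC06} show that MTL control of timed automata is decidable if the clocks and constants of the controller are fixed in advance, and undecidable otherwise. Undecidability persists for much weaker specifications \citep{BEG16,LLPP26}. The decidable case is known to be non-primitive recursive, but we know of no published matching bounds for it.

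We reuse several ideas. The region words, and the copying of letters by punctual constraints, are due to \citet{OW07}. Pruning a game over sets of region words, and letting the environment call for a check, come from \citet{BBC06}. Our bound on bad sequences is an ordinal assignment in the style of \citet{Sim88}; related bounds are given by \citet{SS11} for words and by \citet{Bal20} for finite sets of vectors. Computing a fast-growing function forwards and then backwards is the standard route to hardness for lossy systems \citep{CS08,Schn10}, and \citet{HSS12} use it to reach $\mathbf F_{\omega^{\omega^\omega}}$ for enriched Petri nets. Repeating a computation until losses cease is a known route to undecidability \citep{AJ96,May03}. In our setting, there is no lossy machine: the controller writes a certificate, and the environment refutes it through the choice of time points.

\section{Timed Golog Programs}\label{sec:golog}

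We summarize what we need from \citet{HS22}. A \emph{program} $\Delta=(\Sigma,\delta)$ consists of a finite-domain basic action theory $\Sigma$ and a program expression
\[
\delta ::= a \;\mid\; \alpha? \;\mid\; \delta;\delta \;\mid\; (\delta|\delta) \;\mid\; \delta\|\delta \;\mid\; \delta^* .
\]
After grounding, $\Sigma$ has finite sets $P$ of fluents, $A$ of actions, and $C$ of clocks. The initial values of the fluents are given, and all clocks start at $0$. Each action has a precondition and a \emph{guard}, which is a conjunction of comparisons of clocks with natural numbers. Successor state axioms determine the new fluent values and the clocks to be reset. Clocks occur only in guards and resets.

A step lets a delay $d\ge0$ pass and then executes one action whose precondition and guard hold. Tests $\alpha?$ take no step of their own. A configuration is \emph{final} if the remaining program can finish without a further action. An execution yields the \emph{fluent trace} $(\sigma_0,0)(\sigma_1,t_1)\cdots(\sigma_m,t_m)$, where $\sigma_i\subseteq P$ holds after the $i$-th action and $0\le t_1\le\dots\le t_m$. There are finitely many pairs $(\sigma,\rho)$ of a fluent set and a remaining program. These pairs and the steps between them can be computed in elementary time.

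\section{Metric Temporal Logic (MTL)}\label{sec:mtl}

Formulas are given by $\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_I\,\phi$, where $p\in P$ and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. They are evaluated at position $0$ of a finite fluent trace. The formula $\phi_1\mathbf U_I\phi_2$ holds at $i$ if $\phi_2$ holds at some $j>i$ with $t_j-t_i\in I$ and $\phi_1$ holds strictly between $i$ and $j$. We write $\Diamond_I\phi=\top\mathbf U_I\phi$, $\bigcirc_I\phi=\bot\mathbf U_I\phi$, and $\Box\phi=\neg\Diamond\neg\phi$, and we omit $I=[0,\infty)$.

\subsection{Alternating Timed Automata}

A one-clock alternating timed automaton (ATA) has a finite set $L$ of locations. Its \emph{states} are pairs $(l,v)\in L\times\mathbb R_{\ge0}$. A run on a trace ends in a finite set $G$ of states, in which each $v$ is the time since some position of the trace.

\begin{proposition}[\citealp{OW07}]\label{prop:ata}
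From $\phi$, one can compute in elementary time an ATA that accepts exactly the finite traces violating $\phi$. Let $K$ bound its constants.
\begin{enumerate}
\item A run that has reached $G$ can be completed to an accepting run on a suffix iff every state of $G$ accepts this suffix.
\item Let the suffix be $(\sigma_1,t_1)\cdots(\sigma_m,t_m)$, with time measured from the current position. Whether $(l,v)$ accepts it depends only on $l$, on the $\sigma_j$, and on how the numbers $v+t_j$ and $t_j-t_i$ compare with $0,\dots,K$.
\end{enumerate}
Moreover, it is decidable whether all finite words of a timed automaton satisfy $\phi$.
\end{proposition}

\section{The Control Problem}\label{sec:problem}

\citet{HS22} phrase controllers in terms of concrete configurations. However, their strategies select actions rather than time points, and their procedure solves a game on symbolic traces. We take this symbolic game as the definition. As recalled above, MTL control becomes undecidable when the controller may measure time without limit.

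\begin{definition}[Arena]
An \emph{arena} has a finite set $Q$ of states, an initial state, a set of final states, and finitely many edges. Each edge carries an action, a guard, and a set of clocks to be reset. Each state $q$ has a label in $2^P$ and a family $\val(q)$ of \emph{valid} sets of outgoing edges.
\end{definition}

Let the actions of $\Delta$ be partitioned into controller and environment actions. The arena of $\Delta$ has states $(\sigma,\rho,Z)$ with label $\sigma$, where $Z$ is the set of clock regions that the symbolic trace so far can lead to. Its edges are the program steps that are possible from some valuation in $Z$, and its final states are the final configurations. A set of edges is valid if it contains all outgoing environment edges and is nonempty unless the state is final. This arena can be computed in elementary time. Our upper bounds hold for every arena. Hence they also apply if guards are split into regions, or if the controller gets a given finite set of extra clocks and constants.

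A \emph{path} $\pi$ is a finite sequence of consecutive edges from the initial state, and it ends in $\last(\pi)$. A \emph{continuation} is such a sequence from any specified state. A \emph{timing} of $\pi$ is a choice of time stamps that satisfies its guards, and it turns the labels along $\pi$ into a fluent trace. The path is \emph{bad} if $\last(\pi)$ is final and some timing violates $\phi$.

\begin{definition}[Controller]
A \emph{controller} is a partial function $f$ from paths to sets of edges. Its \emph{plays} are the empty path and all $\pi e$ where $\pi$ is a play and $e\in f(\pi)$. We require $f(\pi)\in\val(\last(\pi))$ for every play $\pi$. An \emph{infinite play} is an infinite sequence of edges whose finite prefixes are plays. The controller is \emph{finite-state} if a finite automaton computes $f(\pi)$ while reading $\pi$.
\end{definition}

We fix a finite set $P_0$ of fluents and an $\omega$-regular language $W\subseteq(2^{P_0})^\omega$.

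\begin{definition}[Control Problem]
An instance of $\Control(W)$ is a program with $P_0\subseteq P$, a partition of its actions, and an MTL formula $\phi$. The question is whether there is a controller such that
\begin{itemize}
\item[(C1)] no play is bad, and
\item[(C2)] the labels along every infinite play, restricted to $P_0$, form a word in $W$.
\end{itemize}
\end{definition}

The language $W$ is a \emph{safety property} if every infinite word outside $W$ has a finite prefix with no extension in $W$.

\begin{example}
For $W=(2^{P_0})^\omega$, condition (C2) is void and we obtain the problem of \citet{HS22}. For $W=\emptyset$, every execution must terminate in a final configuration and satisfy $\phi$. Both languages are safety properties, and so is ``the robot never enters the stairwell''. In contrast, ``the camera is off infinitely often'' is not.
\end{example}

\subsection{Fast-Growing Complexity Classes}

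We follow \citet{Sch16}. Limit ordinals have the fundamental sequences $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$. The strictly increasing functions $F_\alpha$ are defined by
\[
F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x).
\]
The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ lies in the class $\mathcal F_{<\alpha}$ of functions from lower levels of the hierarchy. Reductions are also taken from $\mathcal F_{<\alpha}$. The \emph{norm} $\|\alpha\|$ is the largest coefficient in the Cantor normal form of $\alpha$, including those inside exponents. The Hardy functions over $g$ are $g^0(x)=x$, $g^{\alpha+1}(x)=g^\alpha(g(x))$, and $g^\lambda(x)=g^{\lambda(x)}(x)$. Throughout, $\kappa=\omega^{\omega^\omega}$ and $\Omega=\omega^\kappa$.

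\begin{proposition}[\citealp{Sch14,Sch16}]\label{prop:fg}
Let $g$ be a tower of exponentials of fixed height and let $x\ge1$.
\begin{enumerate}
\item A sequence $\Omega>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le g^i(x)$ has at most $g^\Omega(x)$ elements.
\item The number $g^\Omega(x)$ is computable in time elementary in its value. A problem that is decidable in time elementary in $g^\Omega(e(n))$, with $e$ elementary, is in $\mathbf F_\kappa$.
\item The class $\mathbf F_\kappa$ is unchanged if we use one-tape Turing machines. No $\mathbf F_\kappa$-hard problem is in $\mathbf F_{\omega^\omega}$.
\end{enumerate}
\end{proposition}

\section{Approach}\label{sec:approach}

We proceed in four steps:
(1)~we describe what the controller knows by sets of region words and bound the length of bad sequences of such sets;
(2)~we derive finite-state controllers and, for safety properties, a bound on how far the game has to be explored;
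(3)~we show that the environment can use time points to perform subword tests on what the controller writes; and
(4)~we design certificates for very long computations that such tests can check.\footnote{All proofs are given in the appendix.}

\subsection{Regionalization}

Fix an arena and the ATA of Proposition~\ref{prop:ata}, and let $K$ also bound the constants of the arena. A \emph{joint configuration} $(\nu,G)$ consists of a clock valuation and a finite set of ATA states. We view it as a set of pairs $(y,v)$ with $y\in C\cup L$.

\begin{definition}[Codes]
Let $0=f_0<f_1<\dots<f_r$ list $0$ and the fractional parts that occur in $(\nu,G)$. The letter $\lambda_j$ is the set of all $(y,\min(\lfloor v\rfloor,K+1))$ such that $(y,v)$ occurs and $v$ has fractional part $f_j$. In addition, $\lambda_0$ contains a marker $\bullet$. The \emph{code} of $(\nu,G)$ is the word $\lambda_0\cdots\lambda_r$. We write $\Lambda$ for the finite alphabet of possible letters.
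\end{definition}

\begin{example}
If $K=1$, $\nu(c)=0.3$, and $G=\{(l,1.3),(l,0.8)\}$, the code is $\{\bullet\}\,\{(c,0),(l,1)\}\,\{(l,0)\}$.
\end{example}

The \emph{knowledge} $\Kn(\pi)$ is the set of codes reached by some timing of $\pi$ and some run of the ATA on the resulting trace. We say that $(\nu,G)$ \emph{spoils} a continuation $\eta$ if $\eta$ ends in a final state and has a timing from $\nu$ whose trace is accepted by every state of $G$. Here the trace omits the label of the starting state, which has already been read.

We write $x\sw y$ if $x$ is a scattered subword of $y$. An \emph{atom} is a language $\{\lambda,\eps\}$ with $\lambda\in\Lambda$, or $B^*$ with $B\subseteq\Lambda$. A \emph{product} is a concatenation of atoms, as in the simple regular expressions of \citet{ACBJ04}. A language has \emph{width} at most $s$ if it is a union of products of at most $s$ atoms each.

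\begin{lemma}\label{lem:codes}
Let $\pi$ be a path and $\eta$ a continuation of length $m$.
\begin{enumerate}
\item Whether a joint configuration spoils $\eta$ depends only on its code. If $\eta$ starts in $\last(\pi)$, then $\pi\eta$ is bad iff some code in $\Kn(\pi)$ spoils $\eta$.
\item If $h'\sw h$ are codes and $h$ spoils $\eta$, then so does $h'$.
\item If $h$ spoils $\eta$, then $h$ lies in a product of at most $2(m+|C|+1)$ atoms in which every code spoils $\eta$.
\item The codes in $\Kn(\pi)$ have length at most $|\pi|+1$. They can be computed in time elementary in $|\pi|$ and the input size.
\end{enumerate}
\end{lemma}

Let $D(\pi)$ be the set of words in $\Lambda^*$ that have no subword in $\Kn(\pi)$. We write $\tau\preccurlyeq\pi$ if $\last(\tau)=\last(\pi)$ and $D(\tau)\subseteq D(\pi)$. Intuitively, the controller is then at least as well off after $\pi$ as after $\tau$.

\begin{lemma}\label{lem:order}
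If $\tau\preccurlyeq\pi$ and $\pi\eta$ is bad, then $\tau\eta$ is bad. The width of $D(\pi)$ is bounded by an elementary function of $|\pi|$ and the input size.
\end{lemma}

\begin{lemma}\label{lem:length}
Let $(q_0,D_0),(q_1,D_1),\dots$ be a sequence of states $q_i\in Q$ and languages $D_i\subseteq\Lambda^*$ of finite width. Assume that there are no $i<j$ with $q_i=q_j$ and $D_i\subseteq D_j$. Then the sequence is finite. Moreover, for every increasing elementary function $e$ there is a tower $g$ of fixed height with the following property: if $|Q|,|\Lambda|\le n$ and each $D_i$ has width at most $e(n+i)$, then the sequence has at most $g^\Omega(g(n))$ elements.
\end{lemma}

Let $n$ bound $|Q|$, $|\Lambda|$, and the input size, and let $e$ dominate the widths in Lemmas~\ref{lem:codes} and~\ref{lem:order}. We call $N=g^\Omega(g(n))$ the \emph{horizon}.

\subsection{Timed Games}

A controller may always pretend to be worse off than it is. This allows us to fold it into a finite one.

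\begin{lemma}\label{lem:fold}
Let $\mathcal M$ be a finite set of paths that contains the empty path and no bad path. For each $\tau\in\mathcal M$, let $U_\tau\in\val(\last(\tau))$. For each $e\in U_\tau$, let $\nxt(\tau,e)\in\mathcal M$ satisfy $\nxt(\tau,e)\preccurlyeq\tau e$. Then the controller that starts with the empty path as its memory, offers $U_\tau$ in memory $\tau$, and updates its memory by $\nxt$ satisfies (C1).
\end{lemma}

Combining the folding with ranks for parity conditions, as in \citet{EJ91}, handles every $W$.

\begin{theorem}\label{thm:finite}
For every $\omega$-regular $W$, each solvable instance of $\Control(W)$ has a finite-state solution. In particular, $\Control(W)$ is in $\Sigma^0_1$.
\end{theorem}

Termination needs a different argument, because returning to an earlier memory state is no longer a success. A \emph{closing tree} for $\pi$ is a finite, nonempty, prefix-closed set $\mathcal T$ of continuations from $\last(\pi)$ such that, for all $\eta\in\mathcal T$, the set $\{e\mid\eta e\in\mathcal T\}$ is valid and $\pi\eta$ is not bad. We read such a tree from the leaves upwards and compare the codes that spoil its subtrees. By Lemma~\ref{lem:codes}(3), the width of these sets depends on the height of the subtree and not on $\pi$.

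\begin{lemma}\label{lem:closing}
If a path has a closing tree, then it has one of height less than $N$.
\end{lemma}

\begin{theorem}\label{thm:upper}
If $W$ is an $\omega$-regular safety property, then $\Control(W)$ is in $\mathbf F_\kappa$.
\end{theorem}

\subsection{Subword Tests}

For the lower bounds, we use controller actions $a,b,\mi{done}$ and environment actions $\mi{go},\mi{stop}$. There are no clocks, and all preconditions are true. For each action $e$, the fluent $p_e$ holds iff $e$ was the last action. The program expression is
\[
\delta_\star=\bigl(\neg p_{\mi{stop}}?;(a|b);(\mi{go}|\mi{stop})\bigr)^*;\ \bigl(p_{\mi{stop}}?\mid(\neg p_{\mi{stop}}?;\mi{done})\bigr).
\]
Thus, the controller \emph{spells} a word over $\{a,b\}$, and the environment replies to each letter. The final states are those reached by $\mi{stop}$ or $\mi{done}$, and they have no outgoing edges.

\begin{definition}[Tests]
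A \emph{test} over an alphabet $\Gamma$ is a nondeterministic finite automaton in which each transition reads one letter and appends a word to each of four tapes $x_1,x_2,y_1,y_2$. Every accepting run must split into three consecutive, possibly empty parts. The first writes only on $x_1$ and $x_2$, the second only on $y_1$, and the third only on $y_2$. The test \emph{refutes} $u\in\Gamma^+$ if some accepting run on $u$ ends with $x_1\sw y_1$ and $x_2\sw y_2$.
\end{definition}

Tests can be combined by union and restricted to regular sets of inputs. We assume that $\Gamma$ contains an end marker $\dashv$. A word is \emph{admissible} if it is infinite or ends in $\dashv$, and none of its nonempty finite prefixes is refuted.

\begin{lemma}\label{lem:encode}
From a test $T$, one can compute in elementary time an injective map $\enc\colon\Gamma\to a^+b$ and an MTL formula $\phi_T$ such that, for $\delta_\star$ and $\phi_T$:
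\begin{enumerate}
\item If $u$ is admissible, then the controller that spells $\enc(u)$, followed by $\mi{done}$ if $u$ is finite, satisfies (C1).
\item Every controller that satisfies (C1) has a finite or infinite play that spells $\enc(u)$ for some admissible $u$.
\end{enumerate}
The formula uses only the intervals $[0,\infty)$, $[0,0]$, $[1,1]$, and $[2,2]$.
\end{lemma}

\subsection{Certificates}

A test can detect that a later part of a word is larger than an earlier part, but not that it is smaller. We therefore need data for which every undetected error is a loss. We use stacks of words under the wreath product order \citep{Sims94}.

\begin{definition}[Order and Increments]
Write a word over the digits $\{0,\dots,k\}$ as $u=u_0\,k\,u_1\cdots k\,u_r$, where the factors $u_i$ do not contain $k$. Words are ordered by comparing the tuples $(r,u_0,\dots,u_r)$ lexicographically, with factors compared recursively. The \emph{increments} of $u$ are
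\[
\inc_k(u)=\{k^{r+1}\}\cup\{u_0k\cdots u_{i-1}k\,u'\,k^{r-i}\mid 0\le i\le r,\ u'\in\inc_{k-1}(u_i)\},
\]
where $\inc_{-1}(\eps)=\emptyset$. We omit the index $k$.
\end{definition}

This is a well-order with least element $\eps$.

\begin{example}
For $k=1$, we have $\eps<0<00<1<10<01<11$ and $\inc(01)=\{11,001,010\}$.
\end{example}

\begin{lemma}\label{lem:inc}
The relation $\inc$ is computed by a finite transducer of size elementary in $k$ that makes one step without reading input. Moreover:
\begin{enumerate}
\item $u\sw v$ implies $u\le v$.
\item $u<v$ iff $\gamma\sw v$ for some $\gamma\in\inc(u)$.
\item There is a word $\gamma$ with $u<\gamma<v$ and $|\gamma|\le n$ iff there are $\gamma\in\inc(u)$ and $\gamma'\in\inc(\gamma)$ with $|\gamma|\le n$ and $\gamma'\sw v$.
\end{enumerate}
\end{lemma}

For $v\neq\eps$, let $\pred_n(v)$ be the largest word below $v$ of length at most $n$. Following the norm-based approach of \citet{BCW94}, we define
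\[
E_\eps(n)=n+1,\qquad E_v(n)=E_u(E_u(n+1))\quad\text{for }v\ne\eps\text{ and }u=\pred_n(v).
\]

\begin{lemma}\label{lem:growth}
We have $E_v(n)>n$, and $E_v(n)$ is monotone in both $v$ and $n$. From $p\in\mathbb N$, one can compute in elementary time numbers $k$ and $n_0>p$ and a word $v_0$ over $\{0,\dots,k\}$ with $|v_0|\le n_0$ and $E_{v_0}(n_0)>F_\kappa(p)$.
\end{lemma}

A \emph{stack} $s=(n;u_1,\dots,u_m)$ consists of a counter and a list of words. Its \emph{value} is $\Phi(s)=E_{u_1}(\cdots E_{u_m}(n)\cdots)$. For $m\ge1$, the stack $\step(s)$ has counter $n+1$. Its list is obtained by deleting $u_m$ if $u_m=\eps$, and by replacing $u_m$ with two copies of $\pred_n(u_m)$ otherwise. Hence $\Phi(\step(s))=\Phi(s)$.

Let $M$ be a deterministic one-tape Turing machine with input $w$, and let $p\ge|w|$. A certificate first evaluates $s_0=(n_0;v_0)$, then uses the result as space and time for $M$, and finally reverses the evaluation. It consists of \emph{blocks}
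\[
X\ r\ \$u_1\cdots\$u_m\ \#,
\]
where the type $X$ is $\uparrow$, $=$, or $\downarrow$, and $r$ is a nonempty word of tape cells. A cell is a tape symbol, possibly with a state. The block describes the stack $(|r|;u_1,\dots,u_m)$. Blocks of type $=$ are called \emph{rows}. Each cell of the \emph{successor} of a row is determined by the three cells above it, and a head that leaves the row disappears.

\begin{definition}[Certificates]\label{def:cert}
Let $\mathcal R$ be the regular set of words that consist of $\uparrow$-blocks, rows, and $\downarrow$-blocks, in this order and at least one of each, followed by $\dashv$, such that:
\begin{itemize}
\item the first and the last block describe $s_0$;
\item exactly the last $\uparrow$-block, the rows, and the first $\downarrow$-block have an empty list; and
\item the first row is the initial configuration on $w$, padded with blanks, and the last row contains the accepting state.
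\end{itemize}
A prefix of a word in $\mathcal R$ is \emph{correct} if it satisfies the following conditions. The first three concern consecutive complete blocks $(n;u_1,\dots,u_m)$ and $(n';v_1,\dots,v_l)$, with $1\le i\le m$ and $1\le j\le l$.
\begin{itemize}
\item[(U)] If both have type $\uparrow$, then $n'\le n+1$ and $l\le m+1$; $|v_j|\le n$ for all $j$; $v_j\le u_i$ for $i\le j$; and $v_j<u_m$ for $j\ge m$.
\item[(D)] If both have type $\downarrow$, then $n'<n$ and $l\le m+1$; $l<m$ if $v_l\ne\eps$; $v_j\le u_i$ for $i\le j<l$; and there are no $i$ and $\gamma$ with $u_i<\gamma<v_l$ and $|\gamma|\le n'$.
\item[(M)] In all other cases, $n'\le n$. If both are rows and $n'=n$, the second is the successor of the first.
\item[(G)] Every block, complete or not, is at most three times as long as the preceding one. The number of rows is at most the counter of the last $\uparrow$-block.
\end{itemize}
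\end{definition}

Intuitively, these conditions let the value decrease but never increase. As a certificate begins and ends with the same stack, nothing can have been lost.

\begin{lemma}\label{lem:cert}
From $M$, $w$, and $p\ge|w|$, one can compute in elementary time a test for which:
\begin{enumerate}
\item no infinite word is admissible;
\item if some word is admissible, then $M$ accepts $w$; and
\item if $M$ accepts $w$ within $F_\kappa(p)$ steps, then some word is admissible.
\end{enumerate}
\end{lemma}

If $W$ is not a safety property, it can force the controller to finish a first row of arbitrary length. A simpler test then suffices.

\begin{lemma}\label{lem:repeat}
From $M$, one can compute a test for which no finite word is admissible, and for which some admissible word contains $\#$ iff $M$ accepts the empty input.
\end{lemma}

\subsection{Decidability and Complexity}

Putting the pieces together, we obtain the classification.

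\begin{theorem}\label{thm:main}
Let $W$ be $\omega$-regular, and consider finite-domain \golog{} programs, MTL over finite traces, and symbolic controllers.
\begin{enumerate}
\item If $W$ is a safety property, then $\Control(W)$ is $\mathbf F_{\omega^{\omega^\omega}}$-complete. This includes the problem of \citet{HS22} and control with guaranteed termination.
\item Otherwise, $\Control(W)$ is $\Sigma^0_1$-complete.
\end{enumerate}
In both cases, finite-state controllers suffice, and hardness holds for the program expression $\delta_\star$ without clocks. In the first case, the action theory can be fixed as well.
\end{theorem}

By Proposition~\ref{prop:fg}(3), the control problem is not in $\mathbf F_{\omega^\omega}$. It is therefore strictly harder than MTL satisfiability over finite words.

\section{Conclusion}\label{sec:conclusion}

We have classified the symbolic control of finite-domain \golog{} programs against MTL constraints on finite traces, for every untimed $\omega$-regular requirement on infinite executions. Guaranteed termination stays in the same complexity class as the original problem, namely $\mathbf F_{\omega^{\omega^\omega}}$. Any such requirement that is not a safety property leads to undecidability, although a search through finite-state controllers still finds a solution whenever one exists.

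Our lower bounds use punctual intervals and simultaneous actions, both of which the original setting permits. It would be interesting to know what happens if all delays are positive, and to extend the classification to timed requirements on infinite executions.

\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
(1) Let $(\nu,G)$ and $(\nu',G')$ have the same code, with fractional parts $f_j$ and $f'_j$. Choose an increasing bijection $\theta$ of $\mathbb R$ with $\theta(t+1)=\theta(t)+1$ and $\theta(-f_j)=-f'_j$ for all $j$. Then $\theta(0)=0$, and $t-s$ compares with every integer as $\theta(t)-\theta(s)$ does.

Each pair $(y,v')$ of the second configuration has a partner $(y,v)$ in the first with $\theta(-v)=-v'$ or $v,v'\ge K+1$. So for $t\ge0$, the numbers $v+t$ and $v'+\theta(t)$ compare alike with $0,\dots,K$. Guards only test values of the form $\nu(c)+t_j$ and $t_j-t_i$. By Proposition~\ref{prop:ata}(2), if the time stamps $t_j$ show that $(\nu,G)$ spoils $\eta$, then the $\theta(t_j)$ show it for $(\nu',G')$. The second claim now follows from Proposition~\ref{prop:ata}(1).

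(2) The marker and each clock of $C$ occur exactly once in every code. An embedding of $h'$ into $h$ thus omits only letters that contain neither. Let $(\nu,G)$ have code $h$. Deleting the corresponding states from $G$ gives a configuration with code $h'$, and the same timing still works.

(3) Let $(\nu,G)$ have code $h$ and spoil $\eta$ with time stamps $t_1,\dots,t_m$. Let $S\subseteq[0,1)$ consist of $0$ and the fractional parts of all $\nu(c)$ and all $-t_j$. The \emph{gap} after $s\in S$ is the open interval from $s$ to the next element of $S\cup\{1\}$. For each $s\in S$ in increasing order, we take the following atoms:
\begin{itemize}
\item $\{\lambda,\eps\}$, if $h$ has a letter $\lambda$ at fractional part $s$;
\item $B_s^*$, where $B_s$ is the set of letters of $h$ in the gap after $s$.
\end{itemize}
The resulting product contains $h$ and has at most $2(m+|C|+1)$ atoms.

Let $h'$ be a code in this product. No letter of any $B_s$ contains the marker or a clock, so $h'$ retains all letters of $h$ that do. Keep the fractional parts of the letters at points of $S$, and give the letters from $B_s^*$ increasing fractional parts in the gap after $s$. This yields a configuration $(\nu,G')$ with code $h'$. Each $(l,v')\in G'$ has a partner $(l,v)\in G$ with the same capped integer part, whose fractional part is equal or lies in the same gap. While a fractional part $f$ moves inside a gap, $f+t_j$ never meets an integer. So $v+t_j$ and $v'+t_j$ compare alike with $0,\dots,K$, and $(\nu,G')$ spoils $\eta$ with the same time stamps.

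(4) Let $r=|\pi|$ and $t_0=0$. Every value reached has the form $t_r-t_i$ with $0\le i\le r$, which gives the length bound. A delay above $K+2$ can be shortened by an integer into $(K+1,K+2]$. A bijection $\theta$ as in (1) then moves all time stamps to multiples of $1/(r+1)$. Neither change affects guards, ATA transitions, or the resulting codes. It remains to enumerate these finitely many timings and the runs on them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
If $\pi\eta$ is bad, some $h\in\Kn(\pi)$ spoils $\eta$. Since $h\notin D(\pi)$, also $h\notin D(\tau)$, so some $h'\in\Kn(\tau)$ satisfies $h'\sw h$. By Lemma~\ref{lem:codes}, $h'$ spoils $\eta$ and $\tau\eta$ is bad.

For the width, let $s$ be the total length of the codes in $\Kn(\pi)$, which is elementary by Lemma~\ref{lem:codes}(4). While reading a word $x$, record for each $h\in\Kn(\pi)$ its longest prefix that embeds in the part read so far. This record is updated deterministically, changes at most $s$ times, and determines whether $x\in D(\pi)$. For $x\in D(\pi)$, let $\lambda_1,\dots,\lambda_r$ be the letters at which it changes. Let $B_i$ be the set of letters that leave the record unchanged after the $i$-th change. Then $x\in B_0^*\lambda_1B_1^*\cdots\lambda_rB_r^*\subseteq D(\pi)$. As $D(\pi)$ is closed under subwords, we may replace each $\lambda_i$ by $\{\lambda_i,\eps\}$. So the width is at most $2s+1$.
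\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $\mathcal A$ be the set of atoms and $k=|\mathcal A|$. Represent $D_i$ by a finite set $S_i\subseteq\mathcal A^*$, with words no longer than its width. Every atom contains $\eps$, so if $x\sw y$ in $\mathcal A^*$, the product $x$ is included in the product $y$. Hence:
\begin{quote}
($*$) If $i<j$ and $q_i=q_j$, some $x\in S_i$ embeds in no $y\in S_j$.
\end{quote}
Call a finite sequence $s$ of words over $\mathcal A$ \emph{bad} if no member embeds in a later one. Let $\mi{len}(s)$ be the total length of its members. We write $\bigoplus$ for the natural sum of ordinals.

\textbf{Ordinals for bad sequences.} A \emph{pattern} is an expression $z_0B_1^*z_1\cdots B_r^*z_r$ with $z_i\in\mathcal A^*$ and $B_i\subseteq\mathcal A$. Its \emph{weight} is $\bigoplus_i\omega^{|B_i|}$. To each bad $s$, we assign a finite list of patterns that covers every $y$ for which $s,y$ is bad. The empty sequence gets the single pattern $\mathcal A^*$.

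Suppose that $s,x$ is bad. Choose a pattern of $s$ that contains $x$, say $x=z_0x_1z_1\cdots x_rz_r$ with $x_i\in B_i^*$. If $y=z_0y_1z_1\cdots y_rz_r$ lies in this pattern and $x\not\sw y$, then $x_i\not\sw y_i$ for some $i$. Write $x_i=c_1\cdots c_m$. By greedy matching, there is $l\le m$ with
\[
y_i\in(B_i\setminus\{c_1\})^*c_1\cdots(B_i\setminus\{c_{l-1}\})^*c_{l-1}(B_i\setminus\{c_l\})^*.
\]
For $s,x$, we replace the chosen pattern by the $|x|$ or fewer patterns that arise by substituting such an expression for one $B_i^*$. Each has smaller weight and at most $|x|$ additional stars.

Let $o(s)$ be the natural sum of $\omega^{\beta}$ over the weights $\beta$ of the patterns of $s$. Then $o(s,x)<o(s)\le\omega^{\omega^k}$. There are at most $1+\mi{len}(s)$ patterns, each with at most $1+\mi{len}(s)$ stars. So $\|o(s)\|\le\max(k,1+\mi{len}(s))$.

\textbf{Ordinals for the given sequence.} We maintain a finite list of \emph{slots} $(q,s)$ with $s$ bad. Before stage $i$, the invariant is that every $j\ge i$ has a slot $(q_j,s)$ such that $s,y$ is bad for all $y\in S_j$. Initially, there is one slot with the empty sequence for each $q\in Q$.

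At stage $i$, we take such a slot $(q_i,s)$ for $i$ and replace it by the slots $(q_i,(s,x))$ for $x\in S_i$. If $j>i$ relied on the removed slot, ($*$) gives $x\in S_i$ such that $s,x,y$ is bad for all $y\in S_j$. So the invariant is preserved.

Let $\alpha_i$ be the natural sum of $\omega^{o(s)}$ over the slots before stage $i$. Then
\[
\Omega>\omega^{\omega^{\omega^k}}\cdot|Q|=\alpha_0>\alpha_1>\cdots,
\]
so the sequence is finite.

Under the additional assumptions, $k\le n+2^n$ and $|S_i|\le(k+1)^{e(n+i)}$. Before stage $i$, there are at most $n+\sum_{j<i}|S_j|$ slots, each with $\mi{len}(s)\le i\cdot e(n+i)$. Thus $\|\alpha_i\|\le g(n+i)\le g^i(g(n))$ for a tower $g$ whose height depends only on $e$. Proposition~\ref{prop:fg}(1) gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
We show by induction that if the memory is $\tau$ after the play $\pi$, then $\last(\tau)=\last(\pi)$, and $\tau\eta$ is bad whenever $\pi\eta$ is. This is trivial initially. If $\pi e\eta$ is bad, then $\tau e\eta$ is bad by induction, and so is $\nxt(\tau,e)\eta$ by Lemma~\ref{lem:order}. With $\eta$ empty, it follows that no play is bad.
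\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take the product of the arena with a deterministic parity automaton for $W$. States now have priorities, and (C2) says that on each infinite play the least priority seen infinitely often is even. Let $f$ be a solution.

For an odd priority $p$ and plays $\pi,\pi'$, write $\pi\succ_p\pi'$ if $\pi'$ properly extends $\pi$ and $p$ is the least priority from $\last(\pi)$ up to, but excluding, the last position of $\pi'$. An infinite $\succ_p$-chain would violate (C2). So we can define ordinal ranks by $\rk_p(\pi)=\sup\{\rk_p(\pi')+1\mid\pi\succ_p\pi'\}$. Let $\pi e$ be a play. If $\last(\pi)$ has priority at least $p$, then $\pi e\succ_p\pi'$ implies $\pi\succ_p\pi'$, and so $\rk_p(\pi e)\le\rk_p(\pi)$. If the priority equals $p$, then $\pi\succ_p\pi e$, and the inequality is strict.

Order the plays by $\preccurlyeq$ together with all ranks $\rk_p$, componentwise. By Lemmas~\ref{lem:order} and~\ref{lem:length}, $\preccurlyeq$ is a well-quasi-order, and so is this finite product. Hence there is a finite set $\mathcal M$ of plays, which we take to contain the empty one, such that every play lies above an element of $\mathcal M$. Let $U_\tau=f(\tau)$, and choose $\nxt(\tau,e)\in\mathcal M$ below $\tau e$.

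The resulting controller satisfies (C1) by Lemma~\ref{lem:fold}. Suppose that on one of its infinite plays the least recurring priority $p$ is odd. From some point on, $\rk_p$ of the memory never increases and decreases infinitely often, which is impossible. So (C2) holds.

Finally, we can enumerate finite-state controllers and check each of them. Validity and (C2) are properties of a finite graph. Condition (C1) is model checking of a timed automaton, which is decidable by Proposition~\ref{prop:ata}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closing}]
Let $\mathcal T$ be a closing tree for $\pi$ with the fewest elements, and let $\ell$ be its height. Fix a longest branch and let $\eta_i$ be its prefix of length $\ell-i$. Let $q_i$ be the state reached by $\eta_i$. The subtree $\mathcal T_i=\{\eta\mid\eta_i\eta\in\mathcal T\}$ has height $i$.

Let $D_i$ be the union of all products of at most $2(i+|C|+1)$ atoms in which every code spoils some member of $\mathcal T_i$. By Lemma~\ref{lem:codes}(3), the codes in $D_i$ are exactly those that spoil some member of $\mathcal T_i$.

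Suppose that $i<j$, $q_i=q_j$, and $D_i\subseteq D_j$. Replace the subtree $\mathcal T_j$ by $\mathcal T_i$. The new tree is smaller, and all its sets of edges are valid. If $\pi\eta_j\eta$ were bad for some $\eta\in\mathcal T_i$, some code in $\Kn(\pi\eta_j)$ would lie in $D_i$ and hence in $D_j$. Then $\pi\eta_j\eta'$ would be bad for some $\eta'\in\mathcal T_j$, which it is not. So the new tree is a closing tree, contradicting minimality. Lemma~\ref{lem:length} now gives $\ell+1\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $W$ is an $\omega$-regular safety property, there is a deterministic finite automaton with a sink such that $W$ consists of the words that avoid the sink. Take its product with the arena, and let $N$ be the horizon of the product. Call a path \emph{doomed} if it has entered the sink. Then (C2) says that no infinite play has a doomed prefix.

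By backward induction, we call a path $\pi$ of length at most $N$ \emph{winning} if one of the following holds:
\begin{itemize}
\item[(a)] $\pi$ has a closing tree;
\item[(b)] $\pi$ is not doomed and $|\pi|=N$;
\item[(c)] $\pi$ is neither doomed nor bad, $|\pi|<N$, and there is a valid set $U_\pi$ such that $\pi e$ is winning for all $e\in U_\pi$.
\end{itemize}
By Lemmas~\ref{lem:codes} and~\ref{lem:closing}, this can be evaluated on the paths of length at most $2N$, in time elementary in $N$. By Proposition~\ref{prop:fg}(2), it suffices to show that a solution exists iff the empty path is winning.

$\Rightarrow$: Let $f$ be a solution. By K\H{o}nig's lemma, a doomed play has only finitely many extensions that are plays, and these give a closing tree. By backward induction with $U_\pi=f(\pi)$, all plays of length at most $N$ are winning.

$\Leftarrow$: Build a tree of winning paths from the empty path. Stop at paths that satisfy (a) or (b), and follow $U_\pi$ otherwise. Remove each node $\pi$ that has a proper prefix $\tau\preccurlyeq\pi$, together with its extensions. A path of length $N$ has $N+1$ prefixes, so by Lemmas~\ref{lem:order} and~\ref{lem:length}, no such path remains. Every remaining node therefore satisfies (a) or (c).

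Attach a closing tree to each remaining node that satisfies (a), and let $\mathcal M$ be the resulting set of paths. Inside a closing tree, the tree prescribes $U_\tau$. Put $\nxt(\tau,e)=\tau e$ if this path is in $\mathcal M$. Otherwise, let $\nxt(\tau,e)$ be a prefix that caused the removal of $\tau e$. Lemma~\ref{lem:fold} gives (C1). On an infinite play, the memory never enters a closing tree, since it cannot leave such a tree and moves strictly downwards in it. So the memory always satisfies (c), and no prefix of the play is doomed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Let $\Gamma=\{1,\dots,r\}$, where $r$ is the end marker $\dashv$. Number the transitions of $T$ from $1$ to $s$, and let $d$ bound the length of their outputs. Put $J=s+d$ and $\enc(c)=a^{J+c}b$.

We construct $\phi_T$ so that a path that ends in a final state and spells $w$ is bad iff
\begin{itemize}
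\item[(i)] $w$ is not a prefix of a word in $\enc(\Gamma^*)$, or
\item[(ii)] $w=\enc(u)$ for some $u$ that $T$ refutes, or
\item[(iii)] the path ends with $\mi{done}$ and $w$ does not end with $\enc(\dashv)$.
\end{itemize}
Conditions (i) and (iii) only concern factors of bounded length and the two ends of the trace. They are therefore expressed by an untimed formula $\chi$ built from $\bigcirc$ and $\Diamond$. We put $\phi_T=\neg(\chi\vee\psi)$, where $\psi$ is defined next. We may assume that (i) fails.

\textbf{The formula $\psi$.} A \emph{letter position} is one where $p_a$ or $p_b$ holds. The letter positions of one $\enc(c)$ form a \emph{group}. Within a group, the closing $b$ has \emph{offset} $0$, the letter before it has offset $1$, and so on. Let $z=\bigcirc_{[0,0]}\top$. At a letter position, $z$ says that the reply comes without delay.

A group \emph{selects} transition $j$ if $j$ is the only offset in $1,\dots,s$ at which $z$ holds. In this case, for $1\le i\le d$, the position at offset $J+1-i$ \emph{carries} the $i$-th symbol of each output of transition $j$, if there is one. These positions precede the offsets $1,\dots,s$. So ``this position carries $o$ for tape $x_i$'' is a Boolean combination $x_i^o$ of fluents and $z$ under boundedly many $\bigcirc$ operators. The formula $y_i^o$ is analogous.

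Let $\mi{run}$ say that $w=\enc(u)$ for some $u\in\Gamma^+$ and that the groups select an accepting run of $T$ on $u$. This constrains only the first group, the last group, and pairs of adjacent groups, so it is expressible with $z$, $\bigcirc$, and $\Box$. We define
\[
\psi=\mi{run}\wedge\Box(p_{\mi{go}}\to\neg z)\wedge\bigwedge_{i\in\{1,2\}}\bigwedge_o\Box\bigl(x_i^o\to\Diamond_{[i,i]}\,y_i^o\bigr).
\]

Suppose that some timing satisfies $\psi$. By the second conjunct, letter positions have distinct time stamps. The shift by $i$ therefore maps the positions that carry $x_i$ to positions that carry the same symbols for $y_i$, injectively and in order. So $x_i\sw y_i$ for the selected run, and (ii) holds.

Conversely, assume (ii), and fix a refuting run with its two embeddings. The three parts of the run divide the letter positions into consecutive segments $0$, $1$, and $2$. Give segment $0$ strictly increasing times in $(0,1)$. For $i=1,2$, if a position at time $t$ carries a symbol of $x_i$, give the time $t+i$ to the position that carries its image in $y_i$. These times increase strictly along segment $i$. By density, they extend to strictly increasing times in $(i,i+1)$ for the whole segment. Place each reply after a zero or a sufficiently small positive delay, so that the groups select the given run. Place a final $\mi{done}$, if present, slightly later. This timing satisfies $\psi$.

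\textbf{The two claims.} For (1), every play that ends in a final state spells a prefix of $\enc(u)$. As $u$ is admissible and encodings decode uniquely, none of (i)--(iii) holds.

For (2), follow the controller, and let the environment always reply $\mi{go}$. Since the states reached are not final, this play continues forever or ends with $\mi{done}$. After each letter, the environment could have replied $\mi{stop}$. So no prefix of the spelled word satisfies (i) or (ii). If the play is finite, (iii) fails as well. Hence it spells the encoding of an admissible word.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
All claims about $\inc_k$ are by induction on $k$. The transducer has two options. It may write $k$ and then copy only the digits $k$. Or it may copy the input up to the start of a guessed factor, run the transducer for $k-1$ on that factor, and then copy only the digits $k$.

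(1) Inserting the digit $k$ increases $r$. Inserting a smaller digit increases one factor and leaves the others unchanged.

(2) Each increment of $u$ either has more digits $k$, or it has equally many, the same factors before $u_i$, and a larger $i$-th factor. It is thus larger than $u$, and (1) gives the direction from right to left. Now let $u<v$. If $v$ has more digits $k$, then $k^{r+1}\sw v$. Otherwise, the first differing factors satisfy $u_i<v_i$. Some $u'\in\inc_{k-1}(u_i)$ embeds in $v_i$, and the corresponding increment of $u$ embeds in $v$.

(3) From right to left, (2) gives $u<\gamma<v$. Conversely, let $u<\gamma_0<v$ and $|\gamma_0|\le n$. By (2), some $\gamma\in\inc(u)$ embeds in $\gamma_0$. Then $|\gamma|\le n$ and $\gamma\le\gamma_0<v$, and (2) provides $\gamma'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Induction on $v$ gives $E_v(n)>n$. We next show by induction on $v$ that $u\le v$ and $m\le n$ imply $E_u(m)\le E_v(n)$. This is clear for $u=\eps$. Otherwise, $\pred_m(u)\le\pred_n(v)<v$, and we apply the induction hypothesis twice.

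If $|u|\le n$, then $\pred_n(u0)\ge u$, so $E_{u0}(n)\ge E_u(E_u(n))$. By induction on $i$,
\begin{equation}\label{eq:iter}
E_{u0^i}(n)\ge E_u^{2^i}(n)\qquad\text{if }n\ge|u|+i.
\end{equation}
In particular, every word $v\ge1$ lies above $0^n$ and so satisfies $E_v(n)\ge2^n$. We also note that if $u<v$ and $v$ does not contain $0$, then $u0^i<v$ for all $i$. This follows by induction on $k$: it is vacuous for $k=0$, and for $k>0$, appending zeros only changes the last factor.

\textbf{Encoding ordinals.} For $\beta<\omega^{\omega^j}$, we define a word $c_j(\beta)$ over $\{1,\dots,j+1\}$. Let $c_0(\beta)=1^\beta$. For $j\ge1$, write $\beta$ in base $\omega^{\omega^{j-1}}$ with digits $\beta_r,\dots,\beta_0$, most significant first and with $r$ minimal. Then $c_j(\beta)$ consists of $c_{j-1}(\beta_r),\dots,c_{j-1}(\beta_0)$, separated by the digit $j+1$. By induction, $c_j$ is strictly increasing, and $c_j(1)=1$. Since $r\le\|\beta\|$ and $\|\beta_i\|\le\|\beta\|$, we also get $|c_j(\beta)|+1\le(\|\beta\|+1)^{j+1}$.

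Put $k=p+3$, $c=c_{k-1}$, and $x_0=(k+2)^2$. For $x\ge x_0$, we have $2^x\ge(x+2)^k+x+1$. Abbreviate $E_{c(\beta)}$ by $E_\beta$. We claim that, for all $\beta<\omega^{\omega^{k-1}}$,
\[
E_\beta(2^x)\ge F_\beta(x)\qquad\text{whenever }x\ge x_0\text{ and }\|\beta\|\le x+1.
\]
The proof is by induction on $\beta$.

\textbf{Base case.} For $\beta\le1$, we have $F_\beta(x)\le2x+1\le2^x$.

\textbf{Limit step.} We have $\|\beta(x)\|\le x+1$. By monotonicity and induction, $E_\beta(2^x)\ge E_{\beta(x)}(2^x)\ge F_{\beta(x)}(x)=F_\beta(x)$.

\textbf{Successor step.} Let $\beta=\gamma+1$ with $\gamma\ge1$. For all $y\ge x$, induction gives $E_\gamma(E_\gamma(y))\ge E_\gamma(2^y)\ge F_\gamma(y)$. Moreover, $c(\gamma)0^{x+1}<c(\beta)$ and $|c(\gamma)|+x+1\le2^x$. With \eqref{eq:iter}, we obtain
\[
E_\beta(2^x)\ge E_\gamma^{2^{x+1}}(2^x)\ge E_\gamma^{2(x+1)}(x)\ge F_\gamma^{x+1}(x)=F_\beta(x).
\]

Finally, let $\beta=\kappa(p)=\omega^{\omega^{p+1}}$, $v_0=c(\beta)$, and $n_0=2^{x_0}$. Then $|v_0|\le n_0$ and $E_{v_0}(n_0)\ge F_\beta(x_0)>F_\beta(p)=F_\kappa(p)$.
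\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
\textbf{The test.} We construct a test that refutes exactly the words that are not correct prefixes in the sense of Definition~\ref{def:cert}. Not being a prefix of a word in $\mathcal R$ is a regular condition. On the remaining words, the test guesses a violated condition and the blocks and entries involved. Tapes that we do not mention stay empty. Output that is produced without reading input is attached to a neighboring letter of the same block.

\begin{itemize}
\item Each violation of a numerical bound in (U), (D), (M), or (G) says that a later quantity is at least $c\cdot t+d$, where $t$ is an earlier quantity and $c\le3$, $d\le2$ are natural numbers. The test writes $1^{ct+d}$ on $x_1$ and the later quantity in unary on $y_1$. The side condition $v_l\ne\eps$ is regular.

\item To detect $v_j>u_i$ with $i\le j$, it writes $x_1=\$^i\gamma$ for some $\gamma\in\inc(u_i)$, and $y_1=\$^jv_j$. Then $x_1\sw y_1$ iff $i\le j$ and $\gamma\sw v_j$, so Lemma~\ref{lem:inc}(2) applies. The restriction $j<l$ in (D) is regular. To detect $v_j\ge u_m$ with $j\ge m$, it takes $i=m$ and also allows $\gamma=u_m$.

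\item For the last clause of (D), it applies the transducer twice to $u_i$ and obtains $\gamma\in\inc(u_i)$ and $\gamma'\in\inc(\gamma)$. It writes $x_1=1^{|\gamma|}$ and $x_2=\gamma'$. In the next block, it writes $y_1=1^{n'}$ and then $y_2=v_l$. Lemma~\ref{lem:inc}(3) applies.

\item For two rows, it guesses a position $j$ in the first and computes the cell that the successor must have there. It then guesses a position $j'$ in the second that holds a different cell. It writes $x_1=1^{j-1}\,0\,1^{n-j}$ and $y_1=1^{j'-1}\,0\,1^{n'-j'}$. If $x_1\sw y_1$, then either $n'>n$, or $n'=n$ and $j'=j$. In both cases, (M) is violated. Conversely, every wrong cell in a row of equal length is found with $j'=j$.
\end{itemize}
The test can be computed in elementary time. Its admissible finite words are the correct words in $\mathcal R$.

\textbf{Errors are losses.} Write $(n';v_1,\dots,v_l)\trianglelefteq(n;u_1,\dots,u_m)$ if $n'\le n$, $l\le m$, and $v_j\le u_j$ for all $j\le l$. By Lemma~\ref{lem:growth}, $\Phi$ is monotone for $\trianglelefteq$. Let $s=(n;u_1,\dots,u_m)$ and $s'=(n';v_1,\dots,v_l)$ be consecutive blocks of a correct word.

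In case (U), we have $m\ge1$ and $s'\trianglelefteq\step(s)$. Indeed, $v_j\le u_j$ for $j<m$. If $u_m=\eps$, then no $j\ge m$ exists. Otherwise, $l\le m+1$, and each $v_j$ with $j\ge m$ is below $u_m$ and has length at most $n$, so $v_j\le\pred_n(u_m)$.

In case (D), we have $l\ge1$ and $\step(s')\trianglelefteq s$. Indeed, the numerical bounds give the required inequalities for counters and list lengths, and $v_j\le u_j$ for $j<l$. If $v_l\ne\eps$, the last clause with $\gamma=\pred_{n'}(v_l)$ gives $\gamma\le u_i$ for all $i$.

In case (M), both lists are empty and $n'\le n$. Thus $\Phi(s')\le\Phi(s)$ in every case.

\textbf{Claim 1.} Consider a word whose finite prefixes are all correct. Its first block has fixed length, so by (G) all its blocks are finite. Along the $\uparrow$-blocks, $s'\trianglelefteq\step(s)$ implies that the list decreases strictly in the multiset extension of $<$, which is well-founded. The number of rows is bounded by (G). Along the $\downarrow$-blocks, the counter decreases strictly. So the word is finite.

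\textbf{Claim 2.} In a correct word of $\mathcal R$, the value never increases, and both ends have the value $n^*=E_{v_0}(n_0)$. So every block has value $n^*$. Rows have empty lists, so they all have length $n^*$. By (M), they form a computation of $M$ from the initial configuration to an accepting one.

\textbf{Claim 3.} Apply $\step$ repeatedly to $s_0$. The lists decrease in the multiset order, so we reach the empty list, with counter $n^*>F_\kappa(p)$. By induction, each list on the way is sorted in non-increasing order, and no entry is longer than the counter. Write these stacks as $\uparrow$-blocks. Then write the accepting computation as at most $n^*$ rows of length $n^*$. Then write the stacks in reverse order as $\downarrow$-blocks, followed by $\dashv$.

This word is in $\mathcal R$ and satisfies (M). Condition (U) and the first clauses of (D) follow from the definition of $\step$ and the two invariants. For the last clause of (D), each $u_i$ is either at least $v_l$ or equal to $\pred_{n'}(v_l)$, so no such $\gamma$ exists. For (G), a block with counter $n$ has length at least $n+2$, and the next block is longer by at most $2n+3$. Prefixes of a correct word are correct, so the word is admissible.
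\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
Here a word is a sequence of nonempty rows of cells, each closed by $\#$, where the last row may be incomplete. The test refutes words that are not of this form, including all words that contain $\dashv$. It also refutes violations of the following conditions:
\begin{enumerate}
\item The first row, and every row after an accepting one, is an initial configuration on the empty input.
\item No row, complete or not, is longer than the preceding one.
\item If two consecutive complete rows have equal length and the first is not accepting, then the second is its successor.
\item If the first row has length $n$, there are no $n+1$ consecutive complete non-accepting rows among the later ones.
\end{enumerate}
The first condition is regular. The others are tested as in the proof of Lemma~\ref{lem:cert}. No finite word is admissible, because $\dashv$ is refuted.

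If $M$ accepts in $t$ steps, then repeating its computation forever on rows of length $t+1$ gives an admissible word. Conversely, let an admissible word contain $\#$. By condition 2, it has infinitely many rows, and their length is eventually constant. By condition 4, infinitely many rows are accepting. Take two successive accepting rows in the part of constant length. By conditions 1 and 3, the rows after the first one, up to the second, form an accepting computation on the empty input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds and the claim on finite-state controllers are Theorems~\ref{thm:finite} and~\ref{thm:upper}. We may assume that $P_0$ contains none of the fluents $p_e$.

(1) Let a problem in $\mathbf F_\kappa$ be decided by a one-tape machine $M$ in time $F_\kappa(p(n))$, with $p\in\mathcal F_{<\kappa}$ and $p(n)\ge n$. Given $w$, compute the test $T$ of Lemma~\ref{lem:cert} for $M$, $w$, and $p(|w|)$. Output $\delta_\star$ and $\phi_T$, with the fluents in $P_0$ always false. This reduction is in $\mathcal F_{<\kappa}$.

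If $M$ accepts $w$, some finite word is admissible. The controller of Lemma~\ref{lem:encode}(1) satisfies (C1) and has no infinite play, so it also satisfies (C2). If $M$ does not accept $w$, no word is admissible. By Lemma~\ref{lem:encode}(2), no controller satisfies (C1).

(2) As $W$ is not a safety property, there is a word outside $W$ whose prefixes all have extensions in $W$. Consider its run in a deterministic parity automaton for $W$. The run reaches a state that lies on a rejecting cycle and from which some ultimately periodic word is accepted. Hence there are finite words $w_1,\dots,w_4$, with $w_2$ and $w_4$ nonempty, such that
\[
w_1w_2^\omega\notin W\qquad\text{and}\qquad w_1w_2^iw_3w_4^\omega\in W\quad\text{for all }i\ge0.
\]

Given $M$, take the test $T$ of Lemma~\ref{lem:repeat}, the expression $\delta_\star$, and the formula $\phi_T$. Extend the action theory by fluents whose successor state axioms simulate the following deterministic finite automaton over the actions. It sets the fluents in $P_0$ according to $w_1w_2^\omega$, one letter per position. Once an encoded $\#$ has been spelled, it completes $w_1$ or the current copy of $w_2$ and continues with $w_3w_4^\omega$. The new fluents affect neither the available actions nor $\phi_T$, so Lemma~\ref{lem:encode} still applies. An infinite play that spells $\enc(u)$ now meets the requirement $W$ iff $u$ contains $\#$.

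If $M$ accepts the empty input, some infinite admissible word $u$ contains $\#$. The controller that spells $\enc(u)$ satisfies (C1), and its only infinite play meets $W$. Conversely, by Lemma~\ref{lem:encode}(2), any solution has a play that spells $\enc(u)$ for an admissible $u$. This word is infinite by Lemma~\ref{lem:repeat}, and it contains $\#$ by (C2). So $M$ accepts the empty input. This is a many-one reduction from a $\Sigma^0_1$-complete problem.
\end{proof}

\end{document}
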